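# Depth Separation for Deep Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that hierarchical coordinate coding is more powerful than single-layer coding of the same size and sparsity. We ask how many nonzero features $k$ a network with $O(N)$ anchors needs in order to approximate $C^s$ functions on $[0,1]^d$ with uniform error $O(N^{-(s-\Delta)/d})$. Encoders are arbitrary and may use signed coefficients. Weights are computed from the target at the anchors, as in the usual coding bounds, rather than fitted freely. The lower bounds require sufficiently high dimension.

With randomly sampled codebooks, $s-1$ layers need only $k=\Delta^{-o(1)}$, while $s/3$ or fewer layers need $k=\Delta^{-\Omega(1)}$. For $s=3$ this is a superpolynomial gap between the original two-layer scheme and a single layer. With arbitrary codebooks, a single layer with bounded coefficients needs $k=\Omega(s^2\log(1+1/\Delta))$, which is tight for $\Delta\le 1/s$. Two layers with Taylor polynomial weights need only $O(s\log s\log(s/\Delta))$, and no fixed depth improves on this by more than a factor $O(\log s)$.

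## 1 Introduction

Local coordinate coding (LCC) [17] writes a point as a sparse combination of anchors and predicts by combining the function values at those anchors. Lin, Zhang, Zhu and Yu [11] gave each anchor its own second codebook. They showed that the resulting deep coding network has a cubic error term where LCC has a quadratic one, and they proposed the study of deeper networks. A related cubic bound, using local tangents, appears in [16].

These results compare upper bounds, so they do not show that a single layer is weaker. A signed single-layer code can cancel Taylor terms of any degree. It can also spend its $k$ nonzero coefficients on anchors at many different distances from the input. Establishing an advantage for depth therefore requires a lower bound against every choice of anchors and coefficients that an encoder could make.

We prove such bounds in two settings. In the first, codebooks are sampled at random, a common alternative to training them [4]. There depth gives a superpolynomial saving in sparsity, already for the smoothness and the weights considered in [11]. In the second, codebooks may be designed in any way. There the second layer gives a nearly quadratic saving as the smoothness grows, and further layers can add only a logarithmic factor.

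To our knowledge, neither separation was known. Approximation bounds for sparse representations in [2, 5] concern Lipschitz targets. Davydov and Schaback [6] determine the best order of a fixed stencil as it shrinks, whereas our encoders select their stencils from a growing codebook.

Several ingredients are borrowed. The multi-layer weights are blossoms [14], and related modified Taylor expansions appear in [8]. The designed codes use Toom's idea of treating digits as polynomial coefficients [15]. They also give leading digits more redundancy than trailing ones, as in priority encoding [1] and multipartite tables [7]. The main step in the lower bound for designed codebooks is a quantitative statement of Cayley–Bacharach type; see [10] for exact statements of that kind. Its proof uses the van den Berg–Kesten inequality [3] and Kergin interpolation [9, 12].

## 2 Sparse Coding and Approximation Order

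Fix an integer $s\ge2$ and let $Q=[0,1]^d$. Let $\mathcal F_s$ consist of the functions in $C^s(\mathbb R^d)$ whose derivatives of orders $0,\dots,s$ have operator norm at most one. We write $N=n^d$ and let the integer $n$ tend to infinity. Inside proofs, constants in $O(\cdot)$ and $\lesssim$ may depend on all fixed parameters, but not on $n$, $x$ or $f$.

**Definition 2.1 (Coding Network)** *An $L$-layer network is a forest with $L$ levels whose nodes are anchor points in $\mathbb R^d$. Each path $p=(v_1,\dots,v_l)$ starting at a root has a feature $\gamma_p:Q\to\mathbb R$ and a weight $w_p(f)$ that is linear in $f$. The prediction is*
$$\hat f(x)=\sum_p\gamma_p(x)\,w_p(f).$$
*The sparsity $k$ is the largest number of features that are nonzero at one point. A sequence of networks has order $\theta$ if they have $O(N)$ nodes and*
$$\sup_{f\in\mathcal F_s}\ \sup_{x\in Q}|f(x)-\hat f(x)|=O(n^{-\theta}).$$

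No $N$-dimensional linear space has order above $s$ [13]. We write $\theta=s-\Delta$, so $\Delta$ measures the loss against the best dense representation.

If both features and weights were unrestricted, the anchors would play no role and depth would have no meaning. We therefore tie the weights to the anchors.

**Definition 2.2 (Weights)** *A weight $w_p$ is intrinsic if it depends only on the restriction of $f$ to the affine hull of $p$. It is standard if it is a fixed linear combination of the derivatives*
$$D^{|A|}f(v_1)[v_a-v_1:a\in A],\qquad A\subseteq\{2,\dots,l\}.$$
*The Taylor weight of a path $(v,u)$ is $P_v(u)$, where $P_v$ is the Taylor polynomial of $f$ at $v$ of degree $s-1$.*

Standard and Taylor weights are both intrinsic. For a single layer, an intrinsic weight is a multiple of $f(v)$, as in LCC. The weights $f(v)$ and $0.5\nabla f(v)^\top(u-v)$ in bound (2) of [11] are standard. The scheme in bound (3) of [11] uses only function values, so it counts here as a single layer on the union of its codebooks.

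For standard weights, grouping terms by their root gives
$$\hat f(x)=\sum_{v\in S(x)}\lambda_v(f),\qquad |S(x)|\le k. \tag{1}$$
Here $\lambda_v$ depends on $x$ and involves only derivatives of order less than $L$ at $v$. We call the networks *stable* if
$$|\lambda_v(f)|\lesssim\max_{a<L}\,(\|v-x\|+1/n)^a\,\|D^af(v)\|. \tag{2}$$
For a single layer, this says that the coefficients of the values $f(v)$ are bounded.

**Theorem 2.1 (Sampled Codebooks)** *Let $0<\Delta\le1/2$.*

*(a) For every $\alpha>0$ and every $d$, there are $(s-1)$-layer networks with standard weights and*
$$k\le C(s,\alpha)\,\Delta^{-\alpha}$$
*that have order $s-\Delta$ with probability tending to one. Their roots are independent uniform samples from $[-1,2]^d$. Every other anchor is sampled uniformly from a ball around its parent.*

*(b) Let $3L\le s$. Let the $O(N)$ roots be independent with uniformly bounded densities, and put $c_s=\ln(3/2)/\ln(11s)$. Suppose that*
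$$k<\tfrac12\min\{d,\Delta^{-c_s}\}.$$
*Then for each constant $C$, with probability tending to one, no $L$-layer network on these roots with standard weights and sparsity $k$ has error at most $Cn^{\Delta-s}$ on $\mathcal F_s$.*

Part (b) assumes no stability, and the encoder and deeper layers may be chosen after seeing the roots. Take $s=3$, any power $p\ge1$, and $\alpha=c_3/(2p)$. For small $\Delta$ and large $d$, a sampled two-layer network of sparsity $k$ then attains an order that no sampled single layer of sparsity $k^p$ attains. More generally, $3L-1$ layers are superpolynomially more efficient than $L$ layers on $\mathcal F_{3L}$.

**Theorem 2.2 (Arbitrary Codebooks)** *There are absolute constants $c,C>0$ such that the following hold for $0<\Delta\le s/4$.*

*(a) Stable $L$-layer networks with standard weights and order $s-\Delta$, where $L\le s/4$ and $d\ge2k$, satisfy*
$$k\ge c\,(s/L)^2\ln(1+1/\Delta).$$

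*(b) In every dimension, a stable single layer attains order $s-\Delta$ with $k\le Cs^2\ln(s/\Delta)$.*

*(c) In every dimension, two layers with bounded features and Taylor weights attain order $s-\Delta$ with $k\le Cs\ln s\,\ln(s/\Delta)$.*

*(d) $L$-layer networks with intrinsic weights and order $s-\Delta$, where $d\ge L\max\{2k,s/\Delta\}$, satisfy $k\ge cs\ln(s/\Delta)$.*

For example, in high dimension, order $s-1$ costs a stable single layer $\Omega(s^2)$ nonzero features, while two layers need $O(s\log^2s)$. For $s\ge4$ and $\Delta\le1/s$, the single-layer cost is $\Theta(s^2\log(1/\Delta))$. In that range the second layer saves a factor $\Omega(s/\log s)$, and no fixed depth saves more than $O(s)$. Part (b) also shows that Theorem 2.1(b) fails for designed anchors.

In [11], features are products of sum-to-one coefficients along a path. Our lower bounds cover this special case. Our multi-layer constructions can also be written in that form, with signed coefficients. Split the mass equally among active children until the last layer, put the required numbers in the last layer, and restore each sum with one extra child of weight zero. This multiplies the sparsity by at most $L+1$.

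## 3 Deep Coding Constructions

### 3.1 Sampled Multi-layer Networks

We prove Theorem 2.1(a). Put $L=s-1$ and give each full path the weight
$$w(v_1,\dots,v_L)=\sum_{A\subseteq\{2,\dots,L\}}\frac{(L-|A|)!}{L!}\,D^{|A|}f(v_1)[v_a-v_1:a\in A]. \tag{3}$$
For $L=2$ this is $f(v_1)+0.5\nabla f(v_1)^\top(v_2-v_1)$, the combined weight of [11].

Fix $x$ and write $\tilde v=(1,v-x)$. The blossom of a polynomial $P$ of degree at most $L$ is the symmetric $L$-linear form $\hat P$ with $\hat P(\tilde v,\dots,\tilde v)=P(v)$. Expanding at $v_1$ shows that (3), applied to such a polynomial, equals $\hat P(\tilde v_1,\dots,\tilde v_L)$. Take $P=P_x$ and apply Taylor's theorem to $f-P$. This gives
$$w(v_1,\dots,v_L)=\hat P(\tilde v_1,\dots,\tilde v_L)+O(\rho^s) \tag{4}$$
whenever all the anchors are within $O(\rho)$ of $x$.

**Parameters.** For positive integers $K_1,\dots,K_L$, put
$$M_l=\prod_{i<l}2K_i,\qquad \beta_l=1+\frac{K_l}{2sL}.$$
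Take $K_1=1$, so that $M_1\beta_1^{-\alpha}<1$. Since $M_l$ depends only on earlier choices, we can choose $K_2,\dots,K_L$ successively so that
$$\kappa:=\sum_lM_l\beta_l^{-\alpha}<1.$$
Call $t<1$ a *scale* if it equals $\Delta/s$ times a product, possibly empty, of the $\beta_l$. There are finitely many scales.

**Codebooks.** For each scale $t$, put $\rho=n^{t-1}$ and $\omega=n^{-t/(2L)}$. Sample $\lceil n^{d(1-t+t/L)}\rceil$ roots. Give every node above the last level $\lceil n^{dt/L}\rceil$ children, sampled from the ball of radius $\rho$ around it. The total size is $O(N)$.

A ball of radius $\omega\rho$ centered in a sampling region receives at least a constant times $n^{dt/(2L)}$ samples in expectation. By a union bound over nets, with probability tending to one, every codebook is $\omega\rho$-dense in its sampling region. Assume this event.

For $a=(a^0,a')\in\mathbb R\times\mathbb R^d$, define $|a|_t=|a^0|+\|a'\|/\rho$. This norm decreases as $t$ increases. Consider a codebook that is $\omega\rho$-dense in a ball of radius $\rho$ whose center $z$ is within $O(\rho)$ of $x$. Every $a$ is a combination of $\tilde z$ and the lift of one boundary point of this ball, with coefficients $O(|a|_t)$. Replacing these two points by nearby anchors leaves a remainder of norm $O(\omega|a|_t)$. Repeating this $K$ times gives
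$$a=\sum_{i=1}^{2K}c_i\tilde u_i+r,\qquad |c_i|\lesssim|a|_t,\quad |\tilde u_i|_t\lesssim1,\quad |r|_t\lesssim\omega^K|a|_t, \tag{5}$$
with all $u_i$ in the codebook.

**Encoding.** A *task at $t$* is a tuple $(a_1,\dots,a_L)$ with $\prod_l|a_l|_t\lesssim n^{\Delta-st}$. Its value is $\hat P(a_1,\dots,a_L)$. We start with the task $(\tilde x,\dots,\tilde x)$ at $t=\Delta/s$, whose value is $f(x)$.

To process a task at $t<1$, expand $a_1$ by (5) in the roots of scale $t$, with $K=K_1$. For each root obtained, expand $a_2$ in its children with $K=K_2$, and continue to level $L$. By multilinearity, the value of the task splits into two kinds of terms.

* There are at most $\prod_l2K_l$ terms $\hat P(\tilde v_1,\dots,\tilde v_L)$ along paths, with coefficients $O(n^{\Delta-st})$. We add these coefficients to the corresponding features. By (4), each term incurs error $O(n^{\Delta-s})$.
* Level $l$ leaves at most $M_l$ remainder terms. Each is the value of a tuple whose product of norms is $O(n^{\Delta-st}\omega^{K_l})=O(n^{\Delta-s\beta_lt})$. Such a tuple is a task at $\min\{1,\beta_lt\}$.

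A task at $1$ has value $O(n^{\Delta-s})$ and is discarded. The sum of $t^{-\alpha}$ over the tasks to be processed shrinks by a factor at most $\kappa$ in each generation, and each such task contributes at least one. So at most $(s/\Delta)^\alpha/(1-\kappa)$ tasks are processed. The features do not depend on $f$, the sparsity is at most $C(s,\alpha)\Delta^{-\alpha}$, and the total error is $O(n^{\Delta-s})$. ∎

### 3.2 A Designed Single Layer

We prove Theorem 2.2(b). Put $J=\lceil\log_2(s/\Delta)\rceil$, $M_0=\lceil n^{\Delta/s}\rceil$ and $M_{i+1}=M_i^2$. Then $M_J\ge n$, and $M_i=O(n)$ for $i<J$. Let $x_i$ be $x$ rounded down coordinatewise to a multiple of $1/(nM_i^s)$. With $P=P_x$, we have $f(x)=P(x_J)+O(n^{-s})$.

Fix $i<J$ and write $M=M_i$. Expansion in base $M$ gives $x_{i+1}=\phi(1/M)$, where
$$\phi(\zeta)=z+\frac1n\sum_{l=1}^{2s}u_l\zeta^l,\qquad z\in\tfrac1n\mathbb Z^d,\quad u_l\in\{0,\dots,M-1\}^d.$$
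Truncating the sum at $l=s$ gives a curve $\bar\phi$ with $\bar\phi(1/M)=x_i$. The function
$$\zeta^{-s}\big[P(\phi(\zeta))-P(\bar\phi(\zeta))\big]$$
is a polynomial of degree less than $2s^2$.

Interpolate this polynomial at $\zeta=1,\dots,2s^2$. This writes $P(x_{i+1})-P(x_i)$ as a combination of $4s^2$ values of $P$, with coefficients $O(M^{-s})$. The points used lie in $\frac1n\mathbb Z^d$, within $O(M/n)$ of $x$. Replacing $P$ by $f$ at these points costs $O(n^{-s})$.

In the same way, interpolating $P\circ\bar\phi$ for $i=0$ writes $P(x_0)$ using $s^2$ lattice points and bounded coefficients. Here replacing $P$ by $f$ costs $O((M_0/n)^s)=O(n^{\Delta-s})$. Summing gives sparsity at most $s^2(4J+1)$. All anchors lie in a bounded part of the lattice, so there are $O(N)$ of them. ∎

### 3.3 A Designed Two-layer Network

We first record an auxiliary form of digit interpolation, in the spirit of [1, 15].

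**Lemma 3.1 (Polynomial Evaluation)** *Fix $T=2^b$. For each integer $M\ge2$ there is a set $U$ of $O(M^{(b+1)d})$ points, bounded independently of $M$, with the following property. Each $y\in[0,1)^d$ has points $z_1,\dots,z_T\in U$ and bounded coefficients $c_i$ such that*
$$\Big|g(y)-\sum_ic_i\,g(z_i)\Big|\lesssim GM^{-T}$$
*for every polynomial $g$ of degree less than $s$ with coefficients at most $G$ in absolute value.*

*Proof.* Put $\tau=1/M$ and write $y=\sum_{l<T}\tau^lu_l+O(\tau^T)$, with $u_l\in\tau\mathbb Z^d\cap[0,1)^d$. Define
$$p_a(\zeta)=\sum_{l<2^a}u_{2^a+l}\,\zeta^l,\qquad \phi(\zeta)=u_0+\sum_{a<b}\tau^{2^a}p_a(\zeta).$$
Then $\phi(\tau)=y+O(\tau^T)$. For $i=1,\dots,T$, each of $u_0,p_0(i),\dots,p_{b-1}(i)$ is a bounded point of $\tau\mathbb Z^d$. So $z_i=\phi(i)$ ranges over $O(M^{(b+1)d})$ points.

Expand $g(\phi(\zeta))$ in products of the increments $\tau^{2^a}p_a(\zeta)$. A product carrying the factor $\tau^m$ has degree at most $m$ in $\zeta$. Hence, on $[0,T]$, the function $g\circ\phi$ is within $O(G\tau^T)$ of a polynomial of degree less than $T$. Take the $c_i$ to be the Lagrange coefficients for evaluation at $\tau$ from the nodes $1,\dots,T$. ∎

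**Proof of Theorem 2.2(c).** Choose the least $T=2^b$ with $T\ge2s(b+1)$. It is at most an absolute constant times $s\ln s$. With $J$ as in Section 3.2, put
$$t_i=\min\{1,2^i\Delta/s\},\qquad \rho_i=n^{t_i-1},\qquad 0\le i\le J.$$
The active roots $v_i$ are obtained by rounding $x$ down to the grids $\rho_i\mathbb Z^d$. Set $g_i=P_{v_i}-P_{v_{i+1}}$ for $i<J$, and $g_J=P_{v_J}$. Then
$$f(x)=\sum_{i=0}^Jg_i(x)+O(n^{\Delta-s}).$$

By Taylor's theorem, the polynomial $y\mapsto g_i(v_i+\rho_iy)$ is $O(n^{2st_i-s})$ on the unit cube, and so are its coefficients. Apply Lemma 3.1 with $M=\lceil n^{t_i/(b+1)}\rceil$. It evaluates $g_i(x)$ to within $O(n^{-s})$ from $T$ values $g_i(u)$, where $u\in v_i+\rho_iU$.

Each such value is a difference of the Taylor weights of $(v_i,u)$ and $(v_{i+1},u)$, or a single Taylor weight when $i=J$. There are $O(\rho_i^{-d}n^{t_id})=O(N)$ possible pairs $(v_i,u)$. Each $v_i$ occurs with $O(1)$ roots $v_{i+1}$. The network therefore has size $O(N)$ and sparsity at most $2T(J+1)$. ∎

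## 4 Lower Bounds

### 4.1 Three Tools

Fix $x\in Q$ and use the coordinates $y=n(v-x)$, in which the input is the origin. We identify anchors with their new coordinates. Let $\mu(g)$ be the value of a function $g(y)$ at the origin minus its predicted value.

Fix a smooth cutoff $\psi$, equal to one on the ball of radius $1/2$ and supported in the open unit ball. Put $\psi_t(y)=\psi(y/n^t)$ for $0\le t\le1$. Let $P$ have degree at most $e$ and coefficients $O(G)$. In the original coordinates, $P\psi_t$ has $C^s$ norm $O(Gn^{et+s(1-t)})$. So an error bound $O(n^{\Delta-s})$ on $\mathcal F_s$ implies
$$|\mu(P\psi_t)|\lesssim G\,n^{\Delta-(s-e)t}. \tag{6}$$

The second tool is maximum-volume selection. Given finitely many vectors and $\tau>0$, choose a subset $I$ maximizing $\operatorname{vol}(I)/\tau^{|I|}$. Here $\operatorname{vol}$ is the volume of the spanned parallelepiped, and $\operatorname{vol}(\emptyset)=1$. Adding or deleting one vector shows two facts:

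* Every given vector is within $\tau$ of $\operatorname{span}I$.
* Every member of $I$ is at distance at least $\tau$ from the span of the other members.

We call $I$ a *$\tau$-basis*.

The third tool finds an input that a few nearby anchors cannot reconstruct too well.

**Lemma 4.1 (A Hard Input)** *Let $\mathcal A$ be a family of $O(N)$ affine subspaces of dimension at most $e$. Let $\mathcal T\subset(0,1]$ be a fixed finite set. Suppose that $d\ge2k(e+1)$ and $d\min\mathcal T\ge e$. Then some $x\in Q$ has the following property, in the coordinates $y$. If $m\le k$ and $A_1,\dots,A_m\in\mathcal A$ are within distances $n^{\sigma_1},\dots,n^{\sigma_m}$ of the origin, where $\sigma_i\in\mathcal T$, then an affine function $\ell$ with coefficients $O(1)$ vanishes on all the $A_i$ and satisfies*
$$\ell(0)\gtrsim n^{-4\sum_i\sigma_i}.$$

*Proof.* Divide $Q$ into $N$ cubes of side $1/n$. In the original coordinates, each subspace is within $n^{t-1}$ of $O(n^{td+e})=O(n^{2td})$ cubes. By averaging, some cube has $O(n^{2td})$ subspaces within this distance, simultaneously for all $t\in\mathcal T$.

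For this cube and given $(\sigma_i)$, there are $O(n^{2d\sum\sigma_i})$ relevant tuples. The affine hull of each tuple has codimension at least $d/2$. For $\tau\le1$, its $\tau/n$-neighborhood occupies a fraction $O(\tau^{d/2})$ of the cube. Take $\tau=c'n^{-4\sum\sigma_i}$ with $c'$ a small constant. These neighborhoods then do not cover the cube, and we choose $x$ outside them.

Let $h\ge\tau$ be the distance from the origin to such a hull in the coordinates $y$. Take the affine function that vanishes on the hull, equals one at the origin, and has gradient of norm $1/h$. Multiply it by $\min\{1,h\}$. For $m=0$ take $\ell=1$. ∎

### 4.2 Sampled Codebooks

We prove Theorem 2.1(b), using any one fixed input $x$. The idea is that the contributions of nearby roots must be cancelled by almost as many further roots.

Put $K=11s$ and consider the finitely many values $t=2\Delta K^i\le1$ with $i\ge0$. With probability tending to one, the following holds for all these $t$:

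(G) *Every $n^{-8t}$-basis of a set of $m\le k$ roots of norm at most $n^t$ has at least $3m/4$ members.*

Indeed, a basis of size $r<3m/4$ leaves $m-r$ roots within $n^{-8t}$ of the span of $r$ others. The roots have bounded total intensity in the coordinates $y$. Since $d\ge2k$, the expected number of such configurations is
$$O\big(n^{tdm-9t(d-r)(m-r)}\big)=O(n^{-tdm/8}).$$

Assume (G), and suppose that some network has error at most $Cn^{\Delta-s}$. In (1), let $|\lambda_v|$ be the norm of $\lambda_v$ as a functional of the $y$-derivatives of order less than $L$ at $v$. Define the increasing sets
$$Y(t)=\{v\in S(x):\ \|v\|\le n^t,\ |\lambda_v|\ge n^{-st}\}.$$
Let $P$ have degree at most $s-1$ and coefficients $O(G)$. A root outside $Y(t)$ contributes $O(Gn^{-t})$ to $\mu(P\psi_t)$. So (6) gives
$$\Big|P(0)-\sum_{v\in Y(t)}\lambda_v(P\psi_t)\Big|\lesssim Gn^{\Delta-t}. \tag{7}$$
Taking $P=1$ shows that $Y(2\Delta)$ is nonempty for large $n$.

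We claim that
$$|Y(Kt)|\ge\tfrac32|Y(t)|\qquad\text{whenever }Kt\le1. \tag{8}$$
Let $I$ be an $n^{-8t}$-basis of $Y(t)$, and let $U=Y(Kt)\setminus I$. By (G), it suffices to show that $|U|\ge|I|$.

Suppose that $|U|<|I|$. Some combination of $I$, with largest coefficient of modulus one, is orthogonal to $\operatorname{span}U$. Its norm is at least $n^{-8t}$. Hence some $v\in I$ is at distance at least $n^{-8t}/k$ from $\operatorname{span}U$. There are therefore linear forms $\ell_1,\ell_2$ of norm $O(n^{8t})$, both equal to one at $v$, that vanish on $U$ and on $I\setminus\{v\}$ respectively.

Choose a polynomial $h$ whose derivatives of order less than $L$ at $v$ form a unit vector with $\lambda_v(h)=|\lambda_v|$. Let $q$ be the Taylor polynomial of $h/(\ell_1\ell_2)^L$ at $v$, of degree $L-1$. Its coefficients at the origin are $O(n^{9t(L-1)})$. Then
$$P=(\ell_1\ell_2)^Lq$$
has degree at most $3L-1\le s-1$ and coefficients $O(n^{25Lt})=O(n^{9st})$.

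This polynomial vanishes at the origin. Its derivatives of order less than $L$ agree with those of $h$ at $v$, and vanish on the rest of $Y(Kt)$. Also $\psi_{Kt}=1$ near $v$. Applying (7) at $Kt$ gives
$$|\lambda_v|\lesssim n^{9st+\Delta-11st}.$$
For large $n$ this contradicts $|\lambda_v|\ge n^{-st}$, which proves (8).

Iterating (8) yields
$$k\ge(3/2)^{\lfloor\log_K(1/(2\Delta))\rfloor}\ge\tfrac23(2\Delta)^{-c_s}\ge\tfrac12\Delta^{-c_s},$$
contrary to the hypothesis. ∎

### 4.3 Arbitrary Codebooks

Designed anchors need not satisfy (G). We show instead that the roots which matter span about $s$ directions at each scale, and that each direction costs about $s$ roots.

**Lemma 4.2 (Partitions)** *Call some subsets of a finite set bad. Assume that supersets of bad sets are bad, and that bad sets have at least two elements. Let $W$ contain each element independently with probability $1/j$, where $j$ is a positive integer. If $\Pr(W\text{ is bad})\le1/2$, the ground set has a partition into at most $3j$ sets that are not bad.*

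*Proof.* The van den Berg–Kesten inequality [3] says that, under a product measure, increasing events occur on disjoint sets of coordinates with probability at most the product of their probabilities. So the largest number $\nu(W)$ of disjoint bad subsets of $W$ satisfies $\Pr(\nu\ge m)\le2^{-m}$. Thus $\mathbb E\nu\le1$.

Remove a maximal disjoint family of minimal bad sets from $W$, and split each into two nonempty parts. Together with the remainder, these parts partition $W$ into at most $2\nu+1$ sets that are not bad. Apply this to the classes of a uniformly random $j$-coloring. The expected total number of parts is at most $3j$. ∎

We also use Kergin interpolation [9, 12]. Let $h$ be smooth near the convex hull of points $z_0,\dots,z_m$, and put
$$q(y)=\sum_{a=0}^m\int_{\Sigma_a}D^ah\Big(\sum_{i\le a}\theta_iz_i\Big)[y-z_0,\dots,y-z_{a-1}]\,d\theta, \tag{9}$$
where $\Sigma_a$ is the standard simplex with total mass $1/a!$. At a point listed $L$ times, $q$ and $h$ have the same derivatives of order less than $L$.

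**Proof of Theorem 2.2(a).** Put $\Delta_*=\max\{1,\Delta\}$, and let $J$ be the least positive integer with $2^J\Delta\ge1$. Define
$$t_i=2^{i+1}\Delta/s\quad(1\le i\le J),\qquad j=\Big\lfloor\frac{s}{60L\Delta_*}\Big\rfloor.$$
Then $4\Delta\le st_i\le4\Delta_*\le s$. Choose $x$ by Lemma 4.1, applied to the roots with $e=0$ and $\mathcal T=\{t_i\}$. Let $X=S(x)\cup\{0\}$, and assume throughout that $n$ is large.

*Step 1: clusters.* Among a bounded number of consecutive dyadic multiples of $n^{-11\Delta_*}$, there is a $\delta$ such that no distance within $X$ lies in $(\delta/2,\delta]$. Thus $X$ splits into clusters of diameter at most $\delta/2$, at mutual distances greater than $\delta$.

Fix a point $y_Z$ in each cluster $Z$. Call a subset of $X\setminus Z$ *bad for $Z$* if its affine hull is within $\delta$ of $y_Z$. Singletons are not bad. Call $Z$ *removable* if all of the following hold:

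* $0\notin Z$;
* $|Z|\le j$;
* $X\setminus Z$ has a partition into at most $3j$ sets that are not bad for $Z$.

Roots outside the removable clusters are called *retained*. When $j=0$, all roots in $S(x)$ are retained.

*Step 2: removable clusters contribute little.* Let $t=t_i$ and $g=\ell^L\psi_t$, where $\ell$ is affine with coefficients $O(1)$. We show that every removable cluster satisfies
$$\Big|\sum_{v\in Z}\lambda_v(g)\Big|\lesssim n^{-st/2}. \tag{10}$$
We may assume that $Z$ meets the ball of radius $n^t$. Since $j\ge1$, we have $t\le1/15$, so $\psi_1=1$ near $Z$.

For each part of the partition, choose an affine function that vanishes on that part, equals one at $y_Z$, and has gradient of norm at most $1/\delta$. Each of these functions is at least $1/2$ on the convex hull of $Z$. Let $P$ be the product of their $L$-th powers. On that convex hull,
$$\|D^a(g/P)\|\lesssim n^{Lt}\delta^{-a}.$$

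Let $q$ be the Kergin interpolant of $g/P$ at the points of $Z$, each listed $L$ times. By (9), the polynomial $Pq$ has degree at most $4Lj$ and coefficients $O(n^{Lt}(n/\delta)^{4Lj})$. Its derivatives of order less than $L$ agree with those of $g$ on $Z$ and vanish on $X\setminus Z$. So the left side of (10) equals $|\mu(Pq\psi_1)|$.

By (6), this is $O(n^E)$, where
$$E\le Lt+48Lj\Delta_*+\Delta-s+4Lj\le2\Delta_*-8Lj\Delta_*\le-st/2.$$
Here we used $Lt\le\Delta_*$, $s\ge60Lj\Delta_*$ and $st\le4\Delta_*$. This proves (10).

*Step 3: the retained roots span many directions.* Lift each root to $\tilde v=(1,v)$, and start with $E_0=\{0\}$. At stage $i$, take the lifts of the retained roots of norm at most $n^{t_i}$ and project them onto $E_{i-1}^\perp$. Select an $n^{-st_i}$-basis of these projections, and let $m_i$ be its size. Let $E_i$ be the span of all lifts selected so far.

Lemma 4.1 gives an affine function $\ell$ with coefficients $O(1)$ that vanishes on all roots selected so far and satisfies
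$$\ell(0)\gtrsim n^{-4\sum_{l\le i}m_lt_l}.$$
At every retained root of norm at most $n^{t_i}$, we have $|\ell|\lesssim n^{-st_i}$. Put $g=\ell^L\psi_{t_i}$. Every term in a derivative of $g$ of order less than $L$ contains an undifferentiated factor $\ell$. By stability (2), each retained root contributes $O(n^{(L-s)t_i})$ to $\mu(g)$.

Combining this with (6) and (10) gives
$$\ell(0)^L\lesssim n^{\Delta-(s-L)t_i}+n^{-st_i/2}\lesssim n^{-st_i/2}.$$
The $m_l$ take only finitely many values, so for large $n$ we may compare exponents:
$$\sum_{l\le i}m_l2^{l-i}\ge\frac{s}{8L}.$$
Summing over $i$, the total number $R=\sum_im_i$ of selected roots satisfies
$$R\ge\frac{Js}{16L}. \tag{11}$$

The selected lifts are also quantitatively independent. Suppose that $z=\sum_vc_v\tilde v$. Projection onto $E_{J-1}^\perp$ bounds the coefficients from stage $J$ by $n^{st_J}\|z\|$. Subtracting those terms leaves a vector of norm $O(n^{(s+1)t_J}\|z\|)$. Continuing through the earlier stages gives
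$$\max_v|c_v|\lesssim n^{(s+1)\sum_it_i}\|z\|\le n^{10\Delta_*}\|z\|.$$
Since $\delta=O(n^{-11\Delta_*})$, we obtain:

(H) *The affine hull of any $m$ points passes within $2\delta$ of at most $m$ selected roots.*

Otherwise $m+1$ selected lifts would lie within $2\delta$ of a linear subspace of dimension at most $m$. Some combination of them with largest coefficient one would then have norm $O(\delta)$, contradicting the last display. In particular, the selected roots lie in distinct clusters.

*Step 4: each direction costs many roots.* If $j=0$, then $s<60L\Delta_*$, and (11) gives
$$k\ge R\ge\frac{Js^2}{960L^2\Delta_*}.$$

Suppose that $j\ge1$. At most one selected root lies in the cluster of the origin. At most $k/j$ others lie in clusters with more than $j$ points. Each remaining selected root lies in a cluster $Z$ that fails only the partition condition.

Let $W$ contain each point of $X$ independently with probability $1/j$. By Lemma 4.2, for each such $Z$, the set $W\setminus Z$ is bad with probability greater than $1/2$. When it is bad, the affine hull of $W$ passes within $2\delta$ of the selected root in $Z$. By (H), at most $|W|$ selected roots have this property. Taking expectations gives
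$$R\le1+\frac kj+\frac{2(k+1)}j\le1+\frac{5k}j.$$
By (11) we have $R\ge4$, and also $j\ge s/(120L\Delta_*)$. Therefore
$$k\ge\frac{3jR}{20}\ge\frac{Js^2}{12800\,L^2\Delta_*}.$$
In both cases the result follows from $J/\Delta_*\ge\frac12\ln(1+1/\Delta)$. ∎

### 4.4 Any Fixed Depth

We prove Theorem 2.2(d). Put $t_i=2^{i+1}\Delta/s$ for $1\le i\le J$, where now $J=\lfloor\log_2(s/\Delta)\rfloor-1\ge1$. Apply Lemma 4.1 to the affine hulls of all paths, with $e=L-1$.

Let $m_i$ count the active paths whose hull first meets the ball of radius $n^{t_l}$ at $l=i$. For each $i$, the lemma gives an $\ell$ vanishing on the hulls counted by $m_1,\dots,m_i$. Then $\ell\psi_{t_i}$ vanishes on every active hull. The weights are intrinsic, so the prediction for this function is zero. By (6),
$$n^{-4\sum_{l\le i}m_lt_l}\lesssim\ell(0)\lesssim n^{\Delta-(s-1)t_i}\le n^{-st_i/4}.$$
Thus $\sum_{l\le i}m_l2^{l-i}\ge s/16$ for large $n$. Summing over $i$ gives $k\ge Js/32\ge cs\ln(s/\Delta)$. ∎

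## 5 Conclusion

In high dimension, and with weights determined at the anchors, hierarchical coding needs fewer active features than single-layer coding of the same size. For sampled codebooks the gap is superpolynomial, and it already holds for the two-layer weights and third-order smoothness of [11]. For designed codebooks with bounded coefficients, the gap is nearly quadratic in the smoothness, and two layers with Taylor weights capture all but a logarithmic factor of it.

The results have limits. Theorem 2.1 does not determine what happens for depths strictly between $s/3$ and $s-1$. Theorem 2.2 separates one layer from two only when $s$ exceeds an absolute constant, and we do not know whether its stability assumption is needed. Our constructions use signed coefficients, and we do not claim that the nonnegative layerwise training of [11] finds them.
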